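# Typical Performance of Leaf Removal and Linear Programming on Preferential Attachment Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum vertex cover problem is studied on preferential attachment graphs with $n$ vertices, $m\ge2$ edges per new vertex and degree exponent $\gamma$. These graphs have a vanishing fraction of leaves. We prove that leaf removal nevertheless leaves a core of only $o(n)$ vertices when $\gamma<\gamma_c=2+1/(m-1)$. The same holds for the Barabási–Albert graph with $m=2$, which lies at $\gamma_c$. For $m\ge3$ the threshold is sharp: above it, the algorithm cannot make a single step. We also determine the limiting minimum cover ratio, and show that the linear-programming relaxation attains it, on an interval of exponents extending strictly beyond $\gamma_c$. For the Barabási–Albert graph with $m=2$, this ratio is expressed through Bessel functions and is approximately $0.4193$.

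*Keywords:* vertex cover, leaf removal, LP relaxation, cavity method, preferential attachment

## 1. Introduction

On Erdős–Rényi graphs, the minimum vertex cover (min-VC) problem is asymptotically solved by leaf removal (LR) up to average degree $e$ [2, 3]. The replica-symmetric (RS) solution loses its stability at the same point [4]. Takabe and Hukushima [1] compared LR, the linear-programming (LP) relaxation and belief propagation (BP) for arbitrary degree distributions. Their classification rests on the fraction $p_1$ of leaves: when $p_1=0$, LR is regarded as unable to work, although LP and BP may succeed. Their main example is a configuration model with the degrees of the Barabási–Albert (BA) graph [5], chosen to avoid the correlations of the growing graph.

Here we ask how the algorithms compare on the growing graph itself. For preferential attachment trees ($m=1$), Janson [6] computed the optimal value. For $m\ge2$, greedy matchings and independent sets have been analyzed [7], the matching ratio is known to converge [8], and the BA graph with $m=2$ is known to have no perfect matching [9]. Experiments show that LP-based preprocessing is effective on these graphs [10]. We know of no determination of the optimal value for any $m\ge2$. Results on other scale-free graphs use either a positive density of leaves [11, 12] or geometric clustering [13], and neither is available here.

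We find that LR is governed by the exponent
$$\gamma_c=2+\frac1{m-1},$$
although $p_1=0$ throughout. Below $\gamma_c$, the few leaves produced by parallel edges start an avalanche that consumes almost the whole graph. Above $\gamma_c$, for $m\ge3$, there is no leaf at all (Theorem 1). The LP relaxation and the RS formula are asymptotically exact up to $\gamma_c$ and for some distance beyond it (Theorem 2). The main new tool is a Lyapunov function showing that the cavity equations have no nontrivial two-cycle. Consequently, an avalanche that reaches linear size cannot stop halfway.

Section 2 defines the algorithms, and section 3 gives a deterministic bound on the LR core. Section 4 introduces the ensemble and its cavity equations. The theorems are proved in section 5 and applied to the BA graph in section 6. Section 7 discusses what remains open. The Appendix contains the Lyapunov argument.

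## 2. Definition of the problem and the algorithms

Let $G$ be a simple graph on $n$ vertices. The minimum of $n^{-1}\sum_i x_i$, subject to $x_i+x_j\ge1$ on every edge, is denoted by $x_c^{\rm IP}(G)$ when $x_i\in\{0,1\}$ and by $x_c^{\rm LP}(G)$ when $x_i\in[0,1]$. The matching number is $\nu(G)$.

A step of LR chooses a leaf, covers its neighbor and deletes both. When no leaf remains, the non-isolated vertices form the *core* $C$, and all of them are covered. The deleted pairs form a matching. Hence the resulting cover ratio $x_c^{\rm LR}$ satisfies
$$\nu/n\le x_c^{\rm LP}\le x_c^{\rm IP}\le x_c^{\rm LR}\le(\nu+|C|)/n. \tag{1}$$

At zero temperature, BP with binary messages is the recursion
$$M_{i\to j}=\prod_{k\in\partial i\setminus j}(1-M_{k\to i}),$$
where $\partial i$ is the set of neighbors of $i$. A message equal to 1 is a *warning*. We also use upper and lower messages $M^-\le M^+$, which obey
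$$M^\pm_{i\to j}=\prod_{k\in\partial i\setminus j}(1-M^\mp_{k\to i}). \tag{2}$$

## 3. Leaf removal on an arbitrary graph

Given a vertex set $S$, start with $W=S$ and apply the following rule as long as possible. If $i\notin S$ has exactly one neighbor $j$ outside $W$, then $i$ *forces* $j$, and $j$ joins $W$. Call the final set $W(S)$. This is the rule of skew zero forcing [14], and the next lemma is a form of an observation in [2].

**Lemma 1.** *The core of $G-S$ is disjoint from $W(S)$. Its size is therefore at most the number of edges with no endpoint in $W(S)$.*

*Proof.* Replacing $G$ by $G-S$, we may assume $S=\emptyset$. Let $l$ be a leaf with neighbor $v$, and put $G'=G-l-v$. The vertex $l$ can force only $v$. The vertex $v$ can force some $j\ne l$ only after $l$ has joined $W$. But $l$ can be forced only by $v$, at a time when $j$ is already in $W$.

Thus every forced vertex of $G'$ is forced by a vertex of $G'$, and the same steps are valid in $G'$. In a graph without leaves nothing is forced, so the first claim follows by induction. The second holds because the core has minimum degree at least two. ∎

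## 4. Preferential attachment graphs and their cavity equations

### 4.1 The ensemble

Fix $m\ge2$ and $\delta>-m$. Start with two vertices joined by $m$ edges. Each later vertex attaches $m$ edges, one at a time, to older vertices chosen with probability proportional to their current degree plus $\delta$. Let $G_n$ be the graph on $n$ vertices. Parallel edges are merged before the algorithms are run. The BA graph is the case $\delta=0$.

Put
$$\kappa=m+\delta,\qquad \mu=\kappa+1,\qquad \chi=\frac{\kappa}{m+\kappa}.$$
The degree exponent is $\gamma=2+\kappa/m$. We have $\kappa(1-\chi)=m\chi$, and
$$\gamma\le\gamma_c\iff(m-1)\kappa\le m\iff m\chi\le1.$$
We write w.h.p. for "with probability tending to one". Two known descriptions of $G_n$ are used; see [15], [16, Chapter 5] and [17, Theorem 1.5].

*Urn representation.* Let $\psi_1=1$, and let $\psi_j\sim{\rm Beta}(\kappa,(m+\kappa)(j-1)-m)$ be independent for $j\ge2$. Given these variables, the edges are independent, and an edge of vertex $N+1$ ends at $j\le N$ with probability
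$$p_j^{(N)}=\psi_j\prod_{i=j+1}^N(1-\psi_i).$$
An edge of a later vertex, conditioned to end in $[N]=\{1,\dots,N\}$, has the same law.

Write $\psi_j$ as a ratio of Gamma variables, with i.i.d. numerators $\Gamma_j\sim{\rm Gamma}(\kappa)$. The denominators are almost surely asymptotic to $(m+\kappa)j$. Also, $\log(1-\psi_i)$ has mean $-\chi/i+O(i^{-2})$ and variance $O(i^{-2})$. Hence, almost surely, $N^\chi p_j^{(N)}$ has a positive limit for each $j$, and
$$p_j^{(N)}\sim\frac{\Gamma_j}{(m+\kappa)j}\Big(\frac jN\Big)^\chi,\qquad \sum_{i\le j}p_i^{(N)}\sim\Big(\frac jN\Big)^\chi \tag{3}$$
as $j\to\infty$, uniformly in $N\ge j$.

*Local limit.* Give vertex $k$ the birth time $k/n$. The marked graph converges locally in probability to the Pólya point tree, whose root has a uniform birth time. A node born at time $t$ has older neighbors with i.i.d. birth times of distribution function $(s/t)^\chi$. Its younger neighbors form a Poisson process on $(t,1]$ of intensity $\Gamma t^{\chi-1}d(s^{1-\chi})$. Leaving out the edge through which the node is reached, the parameters are as follows.

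| node | older neighbors | law of $\Gamma$ |
|---|---|---|
| root | $m$ | ${\rm Gamma}(\kappa)$ |
| reached from an older node | $m-1$ | ${\rm Gamma}(\kappa)$ |
| reached from a younger node | $m$ | ${\rm Gamma}(\mu)$ |

Call a vertex *terminal* if it has no younger neighbor. A root born at time $t$ is terminal with probability $t^{m\chi}$.

### 4.2 Cavity equations

Consider messages on this tree, each depending only on the subtree behind it. Their *profile* is the pair $f=(u,w)$. Here $u(t)$ and $w(t)$ are the probabilities that a node born at $t$ warns a given older neighbor and a given younger neighbor, respectively. Define
$$A_f(t)=t^{-\chi}\int_0^t(1-w)\,d(s^\chi),\qquad B_f(t)=1+t^{\chi-1}\int_t^1u\,d(s^{1-\chi}).$$
Note that $0\le A_f\le1\le B_f\le t^{\chi-1}$. By the Laplace transform of the Gamma law, one BP update changes $f$ into
$$Tf=\big(A_f^{m-1}B_f^{-\kappa},\ A_f^mB_f^{-\mu}\big).$$
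The map $T$ reverses order.

A *cycle* is a pair $f_-\le f_+$ with $Tf_\pm=f_\mp$. For a cycle, write $A_\pm=A_{f_\mp}$ and $B_\pm=B_{f_\mp}$, so that
$$u_\pm=A_\pm^{m-1}B_\pm^{-\kappa},\qquad w_\pm=A_\pm^mB_\pm^{-\mu}.$$
With a dot denoting $(m+\kappa)\,t\,d/dt$, we have
$$\dot A_\pm=\kappa(1-A_\pm-w_\mp),\qquad \dot B_\pm=-m(B_\pm-1+u_\mp). \tag{4}$$

The *amplitude* of a cycle is $\int_0^1(1-w_+)\,d(t^\chi)$. The trivial cycle $f_+=(1,1)$, $f_-=(0,0)$ has amplitude zero and describes an algorithm that never starts. The following lemma is proved in the Appendix.

**Lemma 2.** *Let $c>0$, and consider a cycle of amplitude at least $c$.*

*(a) There is $c'>0$ such that $w_+\le1-c'$ and $A_-\ge c'$ on $(0,1]$. The constant depends only on $m$, $c$ and a compact interval containing $\kappa$.*

*(b) There is $\gamma(m,c)>\gamma_c$ such that $f_+=f_-$ whenever $\gamma\le\gamma(m,c)$.*

The next lemma says that the trivial cycle is unstable for $\gamma\le\gamma_c$. For $0<\theta<1$, put $t_1=1-\sqrt\theta$ and
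$$y(f)=\int_0^{t_1}(1-w)\,d(t^\chi),\qquad F(y)=\theta\int_0^{t_1}\Big[1-\big(1+\theta(1-\chi)y^{m-1}t^{\chi-1}\big)^{-\mu}\Big]d(t^\chi).$$

**Lemma 3.** *We always have $y(T^2f)\ge F(y(f))$. If $\gamma\le\gamma_c$, then $\theta<1$ and $L>1$ can be chosen so that*
$$\Lambda:=\theta\int_{1/L}^L\Big[1-\big(1+\theta(1-\chi)s^{\chi-1}\big)^{-\mu}\Big]d(s^\chi)>1.$$
*For this choice, $F(y)\ge\Lambda y$ whenever $y\le y_*:=(t_1/L)^\chi$.*

*Proof.* Let $y=y(f)$. For $t\ge t_1$ we have $A_f\ge yt^{-\chi}$, so the first component of $Tf$ is at least $y^{m-1}t^\chi$. Therefore
$$B_{Tf}(t)\ge1+(1-t_1)(1-\chi)y^{m-1}t^{\chi-1}\qquad(t\le t_1), \tag{5}$$
which gives the first claim.

At $\theta=1$, the integrand of $\Lambda$ exceeds $1/(1+s^{1-\chi})$, by Bernoulli's inequality and $\mu(1-\chi)>1$. For independent standard exponentials $\xi,\xi'$, Jensen's inequality gives
$$\int_0^\infty\frac{d(s^\chi)}{1+s^{1-\chi}}=\mathbb E(\xi'/\xi)^{\kappa/m}\ge1.$$
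So $\theta$ and $L$ exist by monotone convergence. Finally, if $y=\eta^\chi\le y_*$, then $y^{m-1}\ge\eta^{1-\chi}$ because $m\chi\le1$. Substituting $t=\eta s$ gives $F(y)\ge\Lambda y$. ∎

### 4.3 The replica-symmetric value

Consider the initial value problem
$$\frac{da}{dq}=\frac\kappa m\cdot\frac{(1-a)^mq^\mu-a}{q\,[1-q+(1-a)^{m-1}q^\mu]},\qquad a(0+)=0, \tag{6}$$
for a function $a:(0,1]\to[0,1)$. Near the origin, the right side is decreasing in $a$, so the distance between two solutions cannot grow there. Elsewhere the right side is locally Lipschitz. There is thus at most one solution. When it exists, put
$$x_c^{\rm RS}=1-(1-a(1))^m .$$

**Lemma 4.** *If $Tf=f$, then (6) has a solution. Moreover, the number $Z$ of warnings received by the root under the profile $f$ satisfies*
$$\mathbb P(Z\ge2)+\tfrac12\mathbb P(Z=1)=x_c^{\rm RS}.$$

*Proof.* A fixed point has positive amplitude, so Lemma 2(a) gives $u>0$. Hence $B\to\infty$, $w\to0$ and $A\to1$ as $t\to0$. By (4), $q=1/B$ increases from 0 to 1, and $a=1-A$ satisfies (6) as a function of $q$.

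Let $b=B-1$ and $R=A^mB^{-\kappa}$. Then
$$\mathbb P(Z=0)=\int_0^1R\,dt,\qquad \mathbb P(Z=1)=\int_0^1(mau+\kappa bw)\,dt.$$
Equation (4) gives
$$(m+\kappa)\frac{d}{dt}(tab)=\kappa bw-mau,\qquad \dot R=m\kappa(au+bw). \tag{7}$$
Since $tab$ vanishes at both ends, $\int mau\,dt=\int\kappa bw\,dt=\frac12\mathbb P(Z=1)$. Consequently,
$$1-x_c^{\rm RS}=R(1)=\int_0^1(R+tR')\,dt=\mathbb P(Z=0)+\tfrac12\mathbb P(Z=1).\qquad∎$$

## 5. Typical performance analyses

### 5.1 LR

**Theorem 1.**

*(a) If $m\ge2$ and $\gamma<\gamma_c$, or if $m=2$ and $\gamma=3$, then the core of $G_n$ satisfies $|C|/n\to0$ in probability. For $m\ge3$ and $\gamma=\gamma_c$, the same holds after deleting the $K_n$ oldest vertices, for any $K_n\to\infty$ with $K_n=o(n)$.*

*(b) If $m\ge3$ and $\gamma>\gamma_c$, then w.h.p. $G_n$ has no leaf, and its core is the whole graph.*

*Proof of (a).* Let $S$ be the deleted set, which is $\emptyset$ or $[K_n]$. Take $\theta$ and $L$ from Lemma 3. Fix $\varepsilon\le t_1$ and $\theta'$ with $\theta<\theta'<(1-\varepsilon)^{m+1}$. Put $N=\lfloor\varepsilon n\rfloor$, $O=[N]$ and $p=p^{(N)}$.

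Call an edge *crossing* if it has exactly one endpoint in $O$. Declare each crossing edge *reserved*, independently, with probability $\varepsilon$. Reveal everything, including the $\psi_j$, except the endpoints in $O$ of the crossing edges. These endpoints are then i.i.d. with law $p$.

*Step 1: an avalanche inside $O$.* Let $H$ be the set of terminal vertices outside $O$ whose $m$ edges are all crossing and unreserved. By local convergence,
$$|H|/N\to(1-\varepsilon)^{m+1}\varepsilon^{m\chi-1}>\theta'.$$
Each vertex of $H$ gives an $m$-tuple of endpoints in $O$. We may couple these tuples so that w.h.p. they contain a Poisson process of intensity $\theta'Np^{\otimes m}$, and we use only that process.

The *seeds* are the vertices of $S$ and the vertices $j$ for which $(j,\dots,j)$ occurs. Starting from the seeds, add a vertex whenever it is the only entry of some tuple not yet included. The final set $W_0$ lies in $W(S)$. This process is a hypergraph collapse in the sense of [18]. We claim that
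$$p(W_0)\ge y_0:=L^{-\chi}\quad\text{w.h.p.} \tag{8}$$

Run the process in rounds. Suppose that the current set has weight $y$ and the previous set has weight $y'$, with $y'=0$ initially. A remaining vertex $j$ is added if some tuple has one entry $j$ and its other entries in the current set, not all in the previous one. These families of tuples are unexamined and disjoint. So the additions are independent, with probabilities
$$1-\exp\{-m\theta'Np_j(y^{m-1}-y'^{\,m-1})\}.$$
As in Sellke's construction [19], we may therefore assign i.i.d. standard exponential thresholds $\xi_j$, and add $j$ once $\xi_j\le m\theta'Np_jy^{m-1}$. The final weight $y$ satisfies
$$y\ge\Psi(y):=\sum_{j\le N}p_j\mathbf 1\{\xi_j\le m\theta'Np_jy^{m-1}\}. \tag{9}$$

Suppose that $y<y_0$, and let $k$ be the integer with $(k/N)^\chi\le y<((k+1)/N)^\chi$. Then $kL\le N$ and $y^{m-1}\ge(k/N)^{1-\chi}$. By (3), as $k\to\infty$ and uniformly in $N$, we have $\Psi(y)\ge(1-o(1))(k/N)^\chi Y_k$, where
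$$Y_k=\frac1{(m+\kappa)k}\sum_{k/L\le j\le kL}\Gamma_j(j/k)^{\chi-1}\,\mathbf 1\{\xi_j\le\theta(1-\chi)\Gamma_j(j/k)^{\chi-1}\}.$$
Since $\mathbb E\,\Gamma_j(1-e^{-z\Gamma_j})=\kappa[1-(1+z)^{-\mu}]$, we have $\mathbb EY_k\to\Lambda/\theta>1$. The fourth central moment of $Y_k$ is $O(k^{-2})$, so $Y_k\to\Lambda/\theta$ almost surely. Thus (9) bounds $k$ by an almost surely finite variable that does not depend on $N$.

To prove (8), it now suffices to show that $N^\chi y\to\infty$ in probability. There are three cases.

- If $S=[K_n]$, this follows from (3).
- If $m\chi<1$, then $Np_j^m\to\infty$ for each fixed $j$. Each fixed $j$ is then a seed w.h.p., and (3) applies again.
- If $m=\kappa=2$, then $p_j\sim\Gamma_j/(4\sqrt{jN})$, and we argue as follows.

The sum of $Np_j^2$ over $j\le\sqrt N$ with $\Gamma_j\ge1$ diverges. So w.h.p. one of these vertices is a seed, and $y\ge N^{-4/5}$. For $z=2^iN^{-4/5}\le N^{-1/3}$ with $i\ge0$, keep only the terms $j\ge N^{3/4}$ of $\Psi(z)$. For these terms, $p_j=O(N^{-7/8}\log N)$ and $Np_jz=o(1)$. Given $p$, their sum has mean of order $z\log N$ and variance at most $\max p_j$ times its mean. By Chebyshev's inequality, $\Psi(z)\ge2z$ except with probability $O(N^{-3/40})$. A union bound over $i$, together with (9), gives $y\ge N^{-1/3}$ w.h.p. This proves (8).

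*Step 2: passage to the local limit.* Reveal the endpoints of the reserved edges. Call such an edge *lit* if it ends in $W_0$ and an independent coin of probability $y_0/p(W_0)$ succeeds. If the event in (8) fails, use independent coins of probability $y_0$ instead. The lit marks are i.i.d. with probability $y_0$, independently of everything revealed before this step.

Iterate (2) along the edges of the multigraph, starting from $M^+=1$ and $M^-=0$, with two exceptions:

- $M^-_{i\to j}=0$ if $i\in O$ or the edge is reserved;
- on a reserved edge, the upper message leaving $O$ is 0 if the edge is lit, and 1 otherwise.

On the event in (8), induction gives
$$M^+_{i\to j}=0\ \Rightarrow\ i\in W(S),\qquad M^-_{i\to j}=1\ \Rightarrow\ j\in W(S). \tag{10}$$
So an edge with $M^+_{i\to j}=M^-_{i\to j}$ has an endpoint in $W(S)$.

The messages depend on the endpoints in $O$ of the reserved edges only through the lit marks. They therefore have the same law as if the marks were independent of $G_n$, and local convergence applies to any fixed number of iterations.

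On the tree the iteration is monotone. Let $f_\pm^\varepsilon$ be the limiting profiles. For $t>\varepsilon$, they refer to unreserved edges and satisfy $f^\varepsilon_\pm=Tf^\varepsilon_\mp$. For $t\le\varepsilon$, we have $f^\varepsilon_-=0$, the value of $u_+^\varepsilon$ is irrelevant, and the messages leaving $O$ have
$$w_+^\varepsilon=\varepsilon(1-y_0)+(1-\varepsilon)\big[1+(1-\varepsilon)(B_{f_-^\varepsilon}-1)\big]^{-\mu}. \tag{11}$$
Count edges from their younger endpoints and use Lemma 1. Taking the number of iterations large gives, w.h.p.,
$$\frac{|C|}{mn}\le3\varepsilon+\int_\varepsilon^1(u_+^\varepsilon-u_-^\varepsilon)\,dt. \tag{12}$$

*Step 3: the limit $\varepsilon\to0$.* Let $y=y(f_+^\varepsilon)$, which is positive by (11). The bound (5) holds for $B_{f_-^\varepsilon}$, and $(1-\varepsilon)(1-t_1)\ge\theta$. Hence $y\ge F(y)$, and Lemma 3 gives $y>y_*$.

The functions $t^\chi A_f$ and $t^{1-\chi}B_f$ form bounded equicontinuous families. So every sequence $\varepsilon\to0$ has a subsequence along which $f^\varepsilon_\pm$ converge pointwise to a cycle of amplitude at least $y_*$. By Lemma 2(b), its two profiles coincide. The right side of (12) therefore tends to zero. ∎

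*Proof of (b).* Vertex 1 eventually has two distinct neighbors, since $\sum_Np_1^{(N)}=\infty$. A vertex $k\ge2$ is a leaf only if its $m$ edges share an endpoint and it is terminal. The first event has probability
$$\sum_{j<k}\mathbb E\big(p_j^{(k-1)}\big)^m=O\Big(\sum_{j<k}j^{-m}(j/k)^{m\chi}\Big).$$
While $k$ is terminal, each edge of vertex $l>k$ hits it with probability $\chi/l+O(l^{-2})$. Given $G_k$, the second event thus has probability $O((k/n)^{m\chi})$. The expected number of leaves $k\ge2$ is therefore
$$O\Big(n^{1-m\chi}\sum_{j\le n}j^{-m(1-\chi)}\Big)=O\big(n^{1-m\chi}\log n+n^{2-m}\big)=o(1).\qquad∎$$

### 5.2 LP and BP

**Theorem 2.** *For every $m\ge2$ there is $\gamma^*>\gamma_c$ with the following property. If $2<\gamma<\gamma^*$, then (6) has a solution, and*
$$x_c^{\rm IP}(G_n),\quad x_c^{\rm LP}(G_n),\quad \nu(G_n)/n\ \longrightarrow\ x_c^{\rm RS}$$
*in probability.*

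We use the following result on matchings [20, 21]. Suppose that graphs of bounded average degree converge locally to a random tree. For each $z>0$, the iteration of
$$h_{i\to j}(z)=\frac z{1+\sum_{k\in\partial i\setminus j}h_{k\to i}(z)},$$
started from zero, converges almost surely on the tree. With $H_i=\sum_{k\in\partial i}h_{k\to i}$ and $o$ the root,
$$\lim_{n\to\infty}\frac{2\nu}{n}=\lim_{z\to\infty}\mathbb E\frac{H_o(z)}{1+H_o(z)}. \tag{13}$$
This applies to $G_n$, in probability, by passing to almost surely convergent subsequences.

*Proof.* For $\gamma\le\gamma_c$, the constants below may depend on $\gamma$. For $\gamma$ slightly above $\gamma_c$, they are uniform, and we keep the $\theta$, $t_1$ and $y_*$ chosen at $\gamma_c$.

*Step 1: matchings give a cycle.* This step follows [20, 22]. By induction on the iterates, $h(z)$ increases and $h(z)/z$ decreases with $z$. Their limits $h$ and $g$ satisfy
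$$g_{i\to j}=\frac1{1+\sum_{k\in\partial i\setminus j}h_{k\to i}},\qquad h_{i\to j}=\frac1{\sum_{k\in\partial i\setminus j}g_{k\to i}}.$$
Thus $M^+=\mathbf 1\{h=\infty\}$ and $M^-=\mathbf 1\{g>0\}$ satisfy (2) and $M^-\le M^+$. Their profiles form a cycle.

Let $Z_i^\pm=\sum_kM^\pm_{k\to i}$. If $H_i<\infty$, let $i$ send to each neighbor $j$ the mass
$$\frac{h_{j\to i}}{1+H_i}=\frac{g_{i\to j}}{\sum_{k\in\partial j}g_{k\to j}}.$$
The condition $H_i<\infty$ means that $g_{i\to j}>0$ and that $g_{k\to j}>0$ for some $k\ne i$. So $j$ receives total mass $\mathbf 1\{Z_j^-\ge2\}$. By (13) and the mass transport principle,
$$\lim 2\nu/n=\mathbb P(Z_o^+\ge1)+\mathbb P(Z_o^-\ge2). \tag{14}$$

*Step 2: this cycle is a fixed point.* The terminal vertices form an independent set $I$ of limiting density $1/(1+m\chi)$. This is at least $1/2$ when $\gamma\le\gamma_c$. The set $J$ of non-terminal vertices with no terminal neighbor has a positive limiting density, continuous in $\gamma$. Every matching misses at least $2|I|+|J|-n$ vertices. Hence $1-\lim2\nu/n\ge c_0>0$, also for $\gamma$ slightly above $\gamma_c$.

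If the cycle has amplitude $c$, then $A_-(t)\le ct^{-\chi}$. By (14),
$$c_0\le\mathbb P(Z_o^+=0)\le\int_0^1A_-\,dt\le\frac c{1-\chi}.$$
Lemma 2(b) now gives $M^+=M^-=:M$ almost surely, provided $\gamma^*$ is close enough to $\gamma_c$. Write $Z_i=Z_i^\pm$. By (14) and Lemma 4, $\nu/n\to x_c^{\rm RS}$.

*Step 3: LR succeeds after the frozen vertices are covered.* On the tree, let $S=\{i:Z_i\ge2\}$. Starting from $\hat M^+=1$ and $\hat M^-=0$, iterate
$$\hat M^+_{i\to j}=\mathbf 1\Big\{\sum_{k\in\partial i\setminus j}M_{k\to i}\le1\Big\}\prod_{k\in\partial i\setminus j}(1-\hat M^-_{k\to i}),\qquad \hat M^-_{i\to j}=\prod_{k\in\partial i\setminus j}(1-\hat M^+_{k\to i}).$$
By induction, $\hat M^-\le M\le\hat M^+$. In particular, $\hat M^-_{i\to j}=1$ implies $i\notin S$, and (10) holds for $\hat M^\pm$. The limiting profiles satisfy
$$\hat f_-=T\hat f_+\le\hat f_+\le T^2\hat f_+.$$

By Lemma 2(a), the profile of $M$ has $u(t)\ge c'^{\,m-1}t^{m\chi}$. A node born in $[t_1/2,t_1]$ therefore receives two warnings from younger neighbors with probability bounded below. Hence $y(\hat f_+)\ge y_1$ for a constant $y_1\in(0,y_*]$. We have $F(y_1)>y_1$ by Lemma 3, and by continuity this persists slightly above $\gamma_c$.

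The increasing sequence $T^{2k}\hat f_+$ thus keeps $y\ge y_1$. Its limit $f_+$ and $f_-=Tf_+$ form a cycle of amplitude at least $y_1$, with $f_-\le\hat f_-\le\hat f_+\le f_+$. After decreasing $\gamma^*$ if necessary, Lemma 2(b) gives $\hat f_-=\hat f_+$. So almost surely every edge of the tree has an endpoint in $W(S)$.

*Step 4: return to $G_n$.* Approximate membership in $S$ by a rule $S_r$ that depends only on the ball of radius $r$, and apply this rule in $G_n$. On the tree, $S_r$ and $S$ agree on any fixed ball around the root with probability tending to one as $r\to\infty$, by mass transport. Membership in $W(S)$ has a finite certificate. By Lemma 1, the core of $G_n-S_r$ has density tending to zero as $n\to\infty$ and then $r\to\infty$.

If $Z_i=0$, each neighbor of $i$ is warned by $i$ and by another vertex, so it lies in $S$. In the same limit, the non-isolated vertices of $G_n-S_r$ therefore have density at most $\mathbb P(Z_o=1)$. Apart from the core, LR covers at most half of them. Adding $S_r$ gives a cover of limiting density at most
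$$\mathbb P(Z_o\ge2)+\tfrac12\mathbb P(Z_o=1)=x_c^{\rm RS}.$$
Together with Step 2 and (1), this proves the theorem. ∎

### 5.3 Difference of typical performance

For $m\ge3$, the two theorems give the following limits.

| range | $x_c^{\rm LR}$ | $x_c^{\rm LP}$ | $x_c^{\rm IP}$ |
|---|---|---|---|
| $2<\gamma<\gamma_c$ | $x_c^{\rm RS}$ | $x_c^{\rm RS}$ | $x_c^{\rm RS}$ |
| $\gamma_c<\gamma<\gamma^*$ | $1$ | $x_c^{\rm RS}$ | $x_c^{\rm RS}$ |

The second row is the separation of LR from LP that [1] predicts for its uncorrelated ensembles. The first row shows that $p_1=0$ does not imply this separation. Theorem 2 uses only the local limit, so it also holds for the other variants of the attachment rule covered by [17, Theorem 1.5].

## 6. Example: the Barabási–Albert graph

For $\delta=0$, the fixed-point equations can be linearized. Put $r=A/B$ and $s=-\log(1-r)$. Since $R=r^m$, equation (7) gives $\dot r=m(1-r)/B$. Then (4) becomes
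$$\frac{dB}{ds}=B-B^2-r^{m-1}.$$
As $s\to0$ we have $B\sim1/s$. Thus $B=\phi'/\phi$, where $\phi$ is a nonzero solution of
$$\phi''-\phi'+(1-e^{-s})^{m-1}\phi=0,\qquad\phi(0)=0.$$
The time $t=1$ corresponds to the first positive root $s_*$ of $\phi'=\phi$, and
$$x_c^{\rm RS}=1-(1-e^{-s_*})^m .$$
As a check, setting $m=1$ gives $s_*=2\pi/(3\sqrt3)$. This agrees with Janson's independence ratio $1-e^{-2\pi/(3\sqrt3)}$ for the tree [6].

For $m=2$, the substitution $\zeta=2e^{-s/2}$ turns the equation for $e^{-s/2}\phi$ into the modified Bessel equation of order $i\sqrt3$. Up to a constant,
$$\phi(s)=e^{s/2}\,{\rm Im}\big[I_{i\sqrt3}(2e^{-s/2})\,I_{-i\sqrt3}(2)\big].$$
Numerical evaluation gives $e^{-s_*}\approx0.23797$. On the BA graph with $m=2$, Theorems 1 and 2 therefore yield
$$\lim x_c^{\rm LR}=\lim x_c^{\rm LP}=\lim x_c^{\rm IP}=1-(1-e^{-s_*})^2\approx0.4193.$$
The independence ratio is approximately $0.5807$. For the configuration model with the same degrees, the RS formula of [1] gives a cover ratio of about $0.465$. The correlations of the growing graph thus lower the value by about ten percent.

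## 7. Summary and discussions

We have located the LR threshold of preferential attachment graphs for every $m\ge3$. We have also computed the optimal value on a range of exponents that contains this threshold in its interior and includes the BA graph with $m=2$. Three conditions meet at $\gamma_c$: terminal vertices make up half of the graph, the number of leaves ceases to grow polynomially, and the avalanche among the oldest vertices becomes scale invariant.

Our results have three limitations. They do not locate the point at which LP ceases to be exact, and in particular they do not settle BA graphs with $m\ge3$. They make no claim about LR for $m=2$ and $\gamma>3$. Finally, they bound the core only by $o(n)$. A logarithmic bound would give an exact polynomial-time algorithm, by exhaustive search on the core.

## Appendix. Cavity analysis: proof of Lemma 2

*Part (a).* Define $t_0$ by $t_0^\chi=1-c/2$. On $[t_0,1]$ we have $A_-\ge c/2$, so $u_-$ and $w_-$ are bounded below there. Let $t_0'=(1+t_0)/2$. Then $B_+-1$ is bounded below on $(0,t_0']$, and $1-A_+$ is bounded below on $[t_0',1]$. Hence $w_+=A_+^mB_+^{-\mu}\le1-c'$ everywhere, and averaging gives $A_-\ge c'$. All these bounds are uniform for $\kappa$ in a compact interval.

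*Part (b).* By (a), $u_\pm>0$ and $B_\pm>1$ on $(0,1)$. Define
$$\ell(t)=\log\frac{A_-^{m-1}(1-B_-^{-\mu})}{A_+^{m-1}(1-B_+^{-\mu})}.$$
We show that $\ell$ tends to zero at $t=1$, whereas $f_+\ne f_-$ would keep it away from zero there.

*Boundary behavior.* As $t\to1$,
$$B_\pm-1\sim(1-\chi)(1-t)A_\mp(1)^{m-1},$$
so $\ell(t)\to0$.

As $t\to0$, we have $B_\pm\sim\beta_\pm t^{\chi-1}$, where $\beta_\pm=\int_0^1u_\mp\,d(s^{1-\chi})$ and $0<\beta_+\le\beta_-$. If $\beta_+=\beta_-$, then $u_+=u_-$. This gives $B_+=B_-$ and $A_+=A_-$, as required.

Suppose instead that $\beta_+<\beta_-$. With $\sigma=\mu(1-\chi)$, we have
$$w_\pm\sim\beta_\pm^{-\mu}t^\sigma,\qquad 1-A_\pm\sim\frac\chi{1+m\chi}\beta_\mp^{-\mu}t^\sigma.$$
Therefore
$$\ell(t)\sim\frac{1+\chi}{1+m\chi}\big(\beta_+^{-\mu}-\beta_-^{-\mu}\big)t^\sigma>0. \tag{A.1}$$
In particular, $\ell$ is bounded on $(0,1)$.

*The derivative.* Put $q=1/B_+$ and $r=1/B_-$, so that $r\le q$. Let $\lambda=(m-1)\kappa/m$ and $e(q)=\mu(1-q)q^\mu/(1-q^\mu)$. By (4),
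$$\frac{\dot\ell}m=\Theta:=\lambda\Big[\frac{1-w_+}{A_-}-\frac{1-w_-}{A_+}\Big]+e(q)-e(r)+\frac{\mu q^{\mu+1}u_-}{1-q^\mu}-\frac{\mu r^{\mu+1}u_+}{1-r^\mu}.$$
Regard $\Theta$ and $\ell$ as functions of $A_+,A_-,q,r$. We prove below that, for $\gamma\le\gamma(m,c)$,
$$\ell=0,\quad 0<r\le q<1,\quad 0<A_+\le1,\quad w_+\le1-c'\quad\Longrightarrow\quad\Theta\ge0. \tag{A.2}$$

Assume (A.2). When $\ell\ge0$, replacing $A_-$ by $A_-e^{-\ell/(m-1)}$ makes $\ell$ zero. Every term of $\Theta$ except $\lambda(1-w_+)/A_-$ is nondecreasing in $A_-$. Hence, whenever $\ell\ge0$,
$$\dot\ell\ge-\frac{m\lambda}{c'}\big(e^{\ell/(m-1)}-1\big)\ge-K\ell$$
for a constant $K$. By (A.1) and Gronwall's inequality, $\liminf_{t\to1}\ell(t)>0$. This is the desired contradiction.

*Proof of (A.2).* Write $A=A_+$ and
$$D=q^\mu-r^\mu,\quad P=1-r^\mu,\quad \varrho=\frac{1-q^\mu}P=1-\frac DP,\quad z=1-q^\kappa,\quad \omega=\frac{\mu(1-q)}{1-q^\mu}.$$
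The condition $\ell=0$ says that $A_-^{m-1}=\varrho A^{m-1}$. The number $1/\omega$ is the mean of $s^\kappa$ over $[q,1]$, so $\omega\ge1$. Also,
$$\mu r^\kappa(q-r)\le D\le\mu q^\kappa(q-r). \tag{A.3}$$

The first term of $\Theta$ equals
$$\lambda(1-w_+)\Big(\frac1{A_-}-\frac1A\Big)-\lambda A^{m-1}\big[D+r^\mu(1-\varrho^{m/(m-1)})\big].$$
By Bernoulli's inequality, it is at least
$$E-A^{m-1}\frac DP(\lambda P+\kappa r^\mu),\qquad E:=\lambda(1-w_+)\big(\varrho^{-1/(m-1)}-1\big)\ge0.$$
Direct calculation gives
$$e(q)-e(r)=\frac{D\omega-\mu r^\mu(q-r)}P,$$
which is nonnegative by (A.3). The last two terms of $\Theta$ sum to $A^{m-1}\mu(qr)^\kappa(q^2-r^2)/P$. Since $A\le1$, the terms after the first therefore sum to at least
$$\frac{A^{m-1}}P\big[D\omega+\mu r^\kappa(q-r)(q^\mu-rz)\big]\ge A^{m-1}\frac DP(\omega+r^\mu-rz),$$
where (A.3) was used again. Altogether,
$$\Theta\ge E+A^{m-1}\frac DP(Q-\lambda P),\qquad Q:=\omega-rz+(1-\kappa)r^\mu. \tag{A.4}$$
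We distinguish three cases.

*Case 1: $\kappa<1$.* From $s^\kappa\le1-\kappa(1-s)$ and $z\le1-q$ we get $\omega\ge1+\kappa z/2$. Hence $\omega-\kappa\ge z/2$. Since $\lambda\le\kappa$,
$$Q-\lambda P\ge\omega-\kappa+r^\mu-rz\ge\frac z2+r^2-rz\ge\frac z2-\frac{z^2}4\ge0.$$

*Case 2: $m\ge3$ and $1\le\kappa\le7/4$.* Convexity of $s^\kappa$ gives $1/\omega\le1-z/2$. Therefore
$$Q-P=\omega-1-rz+(2-\kappa)r^\mu\ge\frac z2+\frac{z^2}4-rz+\frac{r^4}4=\frac{(z-r^2)^2}4+\frac{z(1-r)^2}2\ge0.$$
This settles $\lambda\le1$. For $\lambda>1$, we have
$$Q-\lambda P\ge-(\lambda-1),\qquad E\ge\frac{c'}{m-1}\cdot\frac DP.$$
So $\Theta\ge0$ whenever $\lambda\le1+c'/(m-1)$. At $\gamma_c$ we have $\lambda=1$ and $\kappa\le3/2$, so this range extends beyond $\gamma_c$.

*Case 3: $m=2$ and $\kappa\ge1$.* Here
$$E=\lambda D\,\frac{1-w_+}{1-q^\mu}\ge\lambda D.$$
Since $z\le1-r^\kappa$, we also have $Q\ge1-r+(2-\kappa)r^\mu$. By (A.4), this settles $\kappa\le2$.

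Now suppose that $0<\kappa-2\le c'/(2\mu)$. If $1-q^\mu\ge c'/2$, then $1-r\ge c'/(2\mu)$, and again $Q\ge0$. Otherwise, $1-w_+\ge c'$ gives $E\ge\lambda D+c'D/(2P)$, while $Q\ge-(\kappa-2)$. In both situations, (A.4) gives $\Theta\ge0$.

The three cases cover every $\gamma\le\gamma_c$ and an interval above $\gamma_c$ that depends only on $m$ and $c$. ∎
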